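\documentclass[pre,aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Short proof of the firing rate equations for infinite Lorentzian populations of QIF neurons with quadratic adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pietras, Clusella and Montbri\'o reduced a globally coupled population of Quadratic Integrate-and-Fire (QIF) neurons with quadratic spike-frequency adaptation (QSFA) to three firing rate equations (FREs). We give a short, complete proof of this reduction in their setting: the population is infinite, and the inputs, initial voltages and initial adaptation variables are independent and Lorentzian. The proof uses no continuity equation, no ansatz for the voltage density and no hierarchy of order parameters. It applies the Poisson formula to a bounded function of the voltage of a single neuron. The resulting identity yields the voltage distribution and the mean number of spikes, and shows that the FREs describe one neuron with complex parameters. We also prove that their solution is global and bounded, which gives a precise meaning to the approach to an autonomous three-dimensional system.
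\end{abstract}
\maketitle

\section{Introduction}

Firing rate equations (FREs) replace a large network of neurons by a few collective variables~\cite{WC72}. Usually this involves an approximation. For infinite populations of Quadratic Integrate-and-Fire (QIF) neurons with Lorentzian inputs it can be done exactly~\cite{LBS13,MPR15}, by methods that originate in the work of Ott and Antonsen~\cite{OA08}.

Spike-frequency adaptation gives each neuron a second variable, and earlier reductions replaced these variables by a single global one~\cite{GSK20,FAT23}. Pietras, Clusella and Montbri\'o~\cite{PCM} found that this is unnecessary for quadratic spike-frequency adaptation (QSFA). Their main result, Eqs.~(20)--(23) of Ref.~\cite{PCM}, is an exact system for the firing rate, the mean voltage and the mean adaptation.

Their derivation follows Ref.~\cite{MPR15}. One writes a continuity equation for the voltage density at fixed parameters, and inserts a Lorentzian ansatz. This gives a continuum of equations for a complex function $W$, whose integral over the parameters is identified with the rate and the mean voltage. Finally, $W$ is continued analytically and integrated by residues. To make the last step a proof, one must exclude singularities of $W$ and control its growth at infinity, whereas Ref.~\cite{PCM} checks only a sign condition. In related derivations, analyticity and decay are assumed and a hierarchy of Fourier modes is then solved~\cite{PCP23}, or the growth is estimated from a fixed point at large input~\cite{PC25}. For identical units, M\"obius maps give a shorter route~\cite{MMS09,CM24}, and Berry and Trujillo~\cite{BT26} recently used them to explain the Lorentzian ansatz. Heterogeneity is still left there to the standard closure.

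Here we avoid the conditional densities altogether. We treat the initial voltage as one more Lorentzian parameter of a neuron, and average the function
\begin{equation}
F_L(U)=\frac{iLU}{U+iL},\qquad L>0,
\label{F}
\end{equation}
of its voltage $U$. A one-line inequality shows that this observable is holomorphic and bounded in the parameters, so its average is its value at the poles of their distributions. For large $L$ its real part is the voltage and its imaginary part is $\pi$ times the spike train. This gives the FREs for an infinite population with independent Lorentzian parameters, including the transient terms, and with the rate defined by counting spikes.

The individual tools are not new. Evaluation at a pole is the central idea of Refs.~\cite{OA08,MPR15}, and Ott and Antonsen already supported it by a bound on their phase variable. It also underlies Lloyd's model of disorder~\cite{Llo69} and the theory of maps that preserve Cauchy laws~\cite{PW67,Let77}. We use the classical linearization of the Riccati equation, together with Weyl's identity~\cite{Wey10} and Pr\"ufer's angle~\cite{Pru26} from Sturm--Liouville theory. On the real line, $\im F_L$ is a multiple of the rectified-Poisson pulse~\cite{GMP17,Pie24}. That the total voltage density is Lorentzian was deduced from the ansatz, without adaptation, in Ref.~\cite{PDR19}. Our contribution is to combine these tools into a direct proof.

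Section~\ref{sec:model} specifies the model. Section~\ref{sec:fre} contains the whole proof and ends with the statement of the reduction. Section~\ref{sec:long} treats long times, and Sec.~\ref{sec:concl} compares the argument with the original one. The Appendix proves global existence and boundedness, which the reduction itself does not need.

\section{Populations of QIF neurons with quadratic adaptation}
\label{sec:model}

The network of Ref.~\cite{PCM} is
\begin{subequations}
\label{model}
\begin{align}
\tau_m\dot V_j&=V_j^2+I_j-a_j,\label{modelV}\\
\tau_a\dot a_j&=-a_j+\beta(I_j-a_j),\label{modela}
\end{align}
\end{subequations}
with $I_j=\eta_j+J\tau_mR(t)$. Here $\tau_m,\tau_a>0$, $\beta\ge0$, and $J$ may have either sign. A neuron spikes when $V_j$ reaches $+\infty$, and continues from $-\infty$.

We label a neuron by $\xi=(v,\eta,c)$, where $v$ is its initial voltage, $\eta$ its constant input and $c$ its initial adaptation. These are independent Lorentzian variables with centers $y_0,\bar\eta,\bar c$ and half-widths $x_0\ge0$, $\Delta>0$, $\gamma\ge0$. Zero width means a point mass. As in Ref.~\cite{PCM}, we work directly in the thermodynamic limit, where population means are averages $\langle\cdot\rangle$ over $\xi$.

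Any real, locally integrable function $R$ determines, through Eqs.~\eqref{model}, the voltage $V_\xi(t)$, the adaptation $a_\xi(t)$ and the number $n_\xi(t)$ of spikes in $(0,t]$. In the coupled network, $R$ must be the rate of these spikes:
\begin{equation}
\int_0^tR(s)\,ds=\langle n_\xi(t)\rangle\quad\text{for all }t.
\label{self}
\end{equation}
We then call $R$ \emph{self-consistent}. Rates that agree almost everywhere are identified. The mean voltage and the mean adaptation are the principal-value means of the distributions of $V_\xi(t)$ and $a_\xi(t)$. For a Lorentzian distribution, this mean is the center.

Averages will be computed with the Poisson formula. If $G$ is bounded and continuous on the closed upper half-plane and holomorphic inside, then for real $m$ and $b>0$,
\begin{equation}
\int_{-\infty}^{\infty}G(s)\,\frac{b/\pi}{(s-m)^2+b^2}\,ds=G(m+ib).
\label{poisson}
\end{equation}
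Indeed, the integrand is $O(|s|^{-2})$, so the contour can be closed around the pole $m+ib$. For the lower half-plane the value is $G(m-ib)$. Define
\begin{align*}
D&=\{\xi\in\mathbb C^3:\ \im v\ge0,\ \im\eta\ge0,\ \im c\le0\},\\
\xi_p&=(y_0+ix_0,\ \bar\eta+i\Delta,\ \bar c-i\gamma).
\end{align*}
Integrating over one variable at a time gives
\begin{equation}
\langle G(\xi)\rangle=G(\xi_p)
\label{mean}
\end{equation}
for every $G$ that is holomorphic near $D$ and bounded on $D$.

\section{Firing rate equations from a single neuron}
\label{sec:fre}

We measure time in units of $\tau_m$, and restore $\tau_m$ in the final equations. Fix a real, locally integrable $R$, not yet assumed self-consistent. As in Ref.~\cite{PCM}, we first solve the linear equation~\eqref{modela}:
\begin{equation}
a_\xi(t)=A(t)+h(t)(\eta-\bar\eta)+c\,e^{-t/\tau}.
\label{a}
\end{equation}
Here
\[
\tau=\frac{\tau_a}{1+\beta},\qquad h(t)=\frac{\beta}{1+\beta}\,(1-e^{-t/\tau}),
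\]
and $A$ is the solution of
\begin{equation}
\tau_a\dot A=-(1+\beta)A+\beta(\bar\eta+JR),\qquad A(0)=0.
\label{A}
\end{equation}
Thus $\dot V_\xi=V_\xi^2+q_\xi$, with the net current
\begin{equation}
q_\xi=\bar\eta+JR-A+(1-h)(\eta-\bar\eta)-c\,e^{-t/\tau}.
\label{q}
\end{equation}
This formula makes sense for complex $\xi$. Since $h<1$, we have $\im q_\xi\ge0$ on $D$, and $\im q_{\xi_p}\ge\Delta/(1+\beta)$.

\subsection{Distribution of the voltages}
\label{sec:volt}

Consider the linear system
\begin{equation}
\dot u=-w,\quad \dot w=q_\xi u,\qquad u(0)=1,\quad w(0)=v.
\label{lin}
\end{equation}
Its solution never equals $(0,0)$. It is an entire function of $\xi$, because the Picard iterates are polynomials in $\xi$ and converge locally uniformly. The quotient $w/u$ solves the voltage equation. For real $\xi$, each zero $t_k$ of $u$ is simple and $w/u\sim1/(t_k-t)$ nearby, which is a spike followed by the reset. Hence $V_\xi=w/u$ at all times.

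With an asterisk for complex conjugation, Eq.~\eqref{lin} gives
\begin{equation}
\im(wu^*)=\im v+\int_0^t|u|^2\,\im q_\xi\,ds\ \ge0\quad\text{on }D.
\label{weyl}
\end{equation}
At $\xi_p$ the inequality is strict for $t>0$, so $u$ has no zeros there. The neuron with label $\xi_p$ therefore has a finite, continuous voltage $z=w/u$, with $\im z\ge0$ and
\begin{equation}
\dot z=z^2+q_{\xi_p},\qquad z(0)=y_0+ix_0.
\label{z}
\end{equation}

Equation~\eqref{weyl} also shows that, everywhere on $D$,
\begin{align*}
|w+iLu|^2&=|w|^2+L^2|u|^2+2L\im(wu^*)\\
&\ge|w|^2+L^2|u|^2>0.
\end{align*}
So $F_L(w/u)=iLw/(w+iLu)$ is holomorphic near $D$ and bounded by $L$ on $D$. Now Eq.~\eqref{mean} gives the identity on which everything rests:
\begin{equation}
\big\langle F_L(V_\xi(t))\big\rangle=F_L(z(t))\qquad\text{for all }L>0.
\label{key}
\end{equation}

As $F_L(U)=iL+L^2/(U+iL)$, this says that $\langle(V_\xi+iL)^{-1}\rangle=(z+iL)^{-1}$. By Eq.~\eqref{poisson}, the Lorentzian with center $\re z$ and half-width $\im z$ gives the same averages. These averages determine a finite measure on the real line: they fix its Stieltjes transform by the identity theorem, and hence the measure by Stieltjes inversion. Therefore $V_\xi(t)$ has exactly this Lorentzian distribution. In particular, at each $t$ it is almost surely finite.

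\subsection{Number of spikes}
\label{sec:spikes}

The tail $\im z/(\pi U^2)$ of this distribution suggests a flux $\im z/\pi$ through infinity. We confirm this by counting spikes. Fix $t>0$ and a real $\xi$. Between spikes,
\[
\frac{d}{dt}\arctan\frac{V_\xi}{L}=\frac{LV_\xi^2}{V_\xi^2+L^2}+\frac{Lq_\xi}{V_\xi^2+L^2}.
\]
The first term on the right is $\im F_L(V_\xi)$ and lies in $[0,L]$. The second is at most $|q_\xi|/L$ in modulus. At each spike the arctangent drops by $\pi$. Putting
\[
K_L=\int_0^t\im F_L(V_\xi)\,ds,\qquad Q=\int_0^t|q_\xi|\,ds,
\]
we obtain $0\le K_L\le tL$ and
\begin{equation}
|K_L-\pi n_\xi(t)|\le\Big|\arctan\frac{V_\xi(t)}{L}-\arctan\frac vL\Big|+\frac QL.
\label{count}
\end{equation}
Thus $K_L\to\pi n_\xi(t)$ almost surely as $L\to\infty$.

To average this limit, let $\chi_L=1$ if $Q\le tL^2$ and $\chi_L=0$ otherwise. Using Eq.~\eqref{count} in the first case and $K_L\le tL$ in the second,
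\[
|K_L-\pi n_\xi(t)\chi_L|\le\pi+\sqrt{tQ}.
\]
The right side has a finite average, because $Q\le C(1+|\eta|+|c|)$ with $C$ independent of $\xi$, and a Lorentzian has a finite moment of order $1/2$. By dominated convergence, $\langle K_L\rangle-\pi\langle n_\xi\chi_L\rangle\to0$. By monotone convergence, $\langle n_\xi\chi_L\rangle\to\langle n_\xi\rangle$. Finally, Eq.~\eqref{key} gives $\langle K_L\rangle=\int_0^t\im F_L(z)\,ds$, and $F_L(z)\to z$ uniformly on $[0,t]$. Hence
\begin{equation}
\pi\langle n_\xi(t)\rangle=\int_0^t\im z(s)\,ds.
\label{rate}
\end{equation}

\subsection{Closing the equations}

By Eq.~\eqref{rate}, $R$ is self-consistent if and only if $\im z=\pi R$. In that case write $z=V+i\pi R$, and take the imaginary and real parts of Eq.~\eqref{z}. Together with Eq.~\eqref{A}, and with $\tau_m$ restored, they read
\begin{subequations}
\label{fre}
\begin{align}
\tau_m\dot R&=\frac{\Delta+\gamma e^{-t/\tau}+B}{\pi\tau_m}+2RV,\\
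\tau_m\dot V&=V^2-(\pi\tau_mR)^2+\bar\eta+J\tau_mR-A-\bar c\,e^{-t/\tau},\\
\tau_a\dot A&=-(1+\beta)A+\beta(\bar\eta+J\tau_mR),\label{freA}
\end{align}
\end{subequations}
where $B(t)=-\Delta h(t)$ and
\begin{equation}
R(0)=\frac{x_0}{\pi\tau_m},\qquad V(0)=y_0,\qquad A(0)=0.
\label{ic}
\end{equation}
Conversely, let $(R,V,A)$ solve Eqs.~(\ref{fre},\ref{ic}), and drive the neurons with this $R$. Then $V+i\pi R$ solves the initial value problem~\eqref{z}. It equals $z$ by uniqueness, so $R$ is self-consistent. The distribution of $a_\xi$ is read off from Eq.~\eqref{a}, since centers and half-widths of independent Lorentzian variables add. We have proved the reduction of Ref.~\cite{PCM}.

\medskip
\noindent\textbf{Theorem.} \emph{Consider the infinite population of Sec.~\ref{sec:model} on a time interval $[0,T)$, $0<T\le\infty$. A locally integrable rate $R$ is self-consistent if and only if it is the first component of a solution $(R,V,A)$ of Eqs.~(\ref{fre},\ref{ic}) on that interval. In that case, at every time, the voltages are Lorentzian with center $V$ and half-width $\pi\tau_mR$, and the adaptation variables are Lorentzian with center $A+\bar c\,e^{-t/\tau}$ and half-width $|B|+\gamma e^{-t/\tau}$.}
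\medskip

Two variants require no further work. First, a common, locally integrable stimulus, such as the steps applied in Ref.~\cite{PCM}, is simply added to $JR$ in Eqs.~(\ref{A},\ref{q}). The FREs then hold almost everywhere, with the stimulus added to $\bar\eta$. Second, the Lorentzian distribution of $v$ may depend on $(\eta,c)$. It suffices that $y_0+ix_0$ extend continuously to $\im\eta\ge0$, $\im c\le0$, holomorphically in the interior and with nonnegative imaginary part. One integrates over $v$ first in Eq.~\eqref{mean}, and $z(0)$ becomes the value of this extension at $(\bar\eta+i\Delta,\bar c-i\gamma)$.

\section{Collective dynamics at long times}
\label{sec:long}

The width that enters the FREs is
\[
\Delta+\gamma e^{-t/\tau}+B=\frac{\Delta}{1+\beta}+\Big(\gamma+\frac{\beta\Delta}{1+\beta}\Big)e^{-t/\tau}.
\]
Hence Eqs.~\eqref{fre} differ only by a constant vector times $e^{-t/\tau}$ from the autonomous system formed by Eq.~\eqref{freA} and
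\begin{subequations}
\label{fre3}
\begin{align}
\tau_m\dot R&=\frac{\Delta}{\pi\tau_m(1+\beta)}+2RV,\\
\tau_m\dot V&=V^2-(\pi\tau_mR)^2+\bar\eta+J\tau_mR-A.
\end{align}
\end{subequations}
Likewise, $A$ differs from the mean adaptation by $\bar c\,e^{-t/\tau}$. This is the asymptotic statement of Ref.~\cite{PCM}, including the reduction of the heterogeneity by the factor $1+\beta$.

The convergence of the equations carries over to trajectories in the following sense. \emph{For each $S>0$ there is a constant $C_S$ such that, for all large $t_0$, the solution of Eqs.~(\ref{fre3},\ref{freA}) started from the state $(R,V,A)$ of the network at $t_0$ stays within $C_Se^{-t_0/\tau}$ of the state of the network throughout $[t_0,t_0+S]$.}

Indeed, the Appendix shows that the orbit of the network is global and bounded. The autonomous vector field is Lipschitz on a ball containing all points within distance one of this orbit. Gronwall's inequality gives the stated bound as long as the two solutions are less than one apart. For large $t_0$ the bound is itself less than one, so it holds on the whole interval.

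\section{Conclusions}
\label{sec:concl}

The FREs of Ref.~\cite{PCM} are the equations of the single neuron with label $\xi_p$. The only features of QSFA that the reduction uses are that the net current is affine in $\eta$ and $c$, and that each of the two coefficients keeps its sign.

From the original derivation we have kept the solution of the adaptation equation and the evaluation at the poles. The continuity equation, the ansatz and its verification, and the continuation and integration of $W$ are all replaced by Eq.~\eqref{key}. No growth estimate on a contour is needed, because the observable is bounded. The one limiting argument, in Sec.~\ref{sec:spikes}, proves the relation between width and firing rate that Ref.~\cite{PCM} takes over from Ref.~\cite{MPR15}.

Like the original result, the theorem concerns the infinite population with Lorentzian initial data. We have not addressed the convergence of finite networks to this limit, other initial distributions, or the bifurcations and chaos reported in Ref.~\cite{PCM}.

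\appendix*
\section{Global existence and boundedness}

Set $\tau_m=1$, and let $[0,T)$ be the maximal interval of existence for Eqs.~(\ref{fre},\ref{ic}). By Sec.~\ref{sec:fre}, $R=\im z/\pi\ge0$ is self-consistent there. Constants below depend only on the parameters of the model and of the three distributions.

For $t<T$, let $M<\infty$ be the supremum of $\int_ER\,ds$ over intervals $E\subset[0,t]$ of length at most one. Solving Eq.~\eqref{A} and summing its exponential kernel over unit intervals gives $|A|\le C(1+M)$ on $[0,t]$. Hence
\[
Q_E:=\int_E|q_\xi|\,ds\le C(1+M+|\eta|+|c|).
\]
Apply Eq.~\eqref{count} on $E$ in place of $[0,t]$. It shows that a neuron spikes at most $1+(L+Q_E/L)/\pi$ times in $E$, for every $L>0$, and so at most $1+2\sqrt{Q_E}/\pi$ times. Averaging and using Eq.~\eqref{self}, we find $M\le C(1+\sqrt M)$. Thus $M$ is bounded independently of $t$. It follows that $A$ is bounded, and that $\int_E|q_{\xi_p}|\,ds\le C_0$ for all such $E$.

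If $T$ were finite, the solution of Eq.~\eqref{lin} at $\xi_p$ would extend continuously to $T$, with $u(T)\ne0$ by Eq.~\eqref{weyl}. Then $z$ and $A$ would be bounded on $[0,T)$, contradicting maximality. So $T=\infty$.

It remains to bound $z(t)$ for $t\ge1$. Take $\xi=\xi_p$, and let $\mu>0$ be the maximum of $|u|$ on $E=[t-1,t]$. On $E$, $w$ varies by at most $C_0\mu$, and $|\int_Ew\,ds|=|u(t-1)-u(t)|\le2\mu$. Therefore $|\dot u|=|w|\le C_1\mu$ on $E$, where $C_1=2+C_0$. In particular, $|u|\ge\mu/2$ on a subinterval of length $1/(2C_1)$. By Eq.~\eqref{weyl},
\[
C_1\mu\,|u(t)|\ge\im(wu^*)(t)\ge\frac{\Delta}{1+\beta}\,\frac{\mu^2}{8C_1}.
\]
Hence $|z(t)|\le C_1\mu/|u(t)|\le8C_1^3(1+\beta)/\Delta$, which bounds both $R$ and $V$.

\begin{thebibliography}{99}

\bibitem{WC72} H. R. Wilson and J. D. Cowan, Biophys. J. \textbf{12}, 1 (1972).

\bibitem{LBS13} T. B. Luke, E. Barreto, and P. So, Neural Comput. \textbf{25}, 3207 (2013).

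\bibitem{MPR15} E. Montbri\'o, D. Paz\'o, and A. Roxin, Phys. Rev. X \textbf{5}, 021028 (2015).

\bibitem{OA08} E. Ott and T. M. Antonsen, Chaos \textbf{18}, 037113 (2008).

\bibitem{GSK20} R. Gast, H. Schmidt, and T. R. Kn\"osche, Neural Comput. \textbf{32}, 1615 (2020).

\bibitem{FAT23} A. Ferrara, D. Angulo-Garcia, A. Torcini, and S. Olmi, Phys. Rev. E \textbf{107}, 024311 (2023).

\bibitem{PCM} B. Pietras, P. Clusella, and E. Montbri\'o, \emph{Low-dimensional model for adaptive networks of spiking neurons}, arXiv:2410.03657 (2024).

\bibitem{PCP23} B. Pietras, R. Cestnik, and A. Pikovsky, Phys. Rev. E \textbf{107}, 024315 (2023).

\bibitem{PC25} D. Paz\'o and R. Cestnik, Phys. Rev. E \textbf{111}, L052201 (2025), and its Supplemental Material.

\bibitem{MMS09} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Chaos \textbf{19}, 043104 (2009).

\bibitem{CM24} R. Cestnik and E. A. Martens, Phys. Rev. Lett. \textbf{132}, 057201 (2024).

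\bibitem{BT26} H. Berry and L. Trujillo, \emph{Geometric origin of exact mean-field reductions: M\"obius symmetry and the Lorentzian ansatz}, arXiv:2605.23669 (2026).

\bibitem{Llo69} P. Lloyd, J. Phys. C \textbf{2}, 1717 (1969).

\bibitem{PW67} E. J. G. Pitman and E. J. Williams, Ann. Math. Statist. \textbf{38}, 916 (1967).

\bibitem{Let77} G. Letac, Proc. Amer. Math. Soc. \textbf{67}, 277 (1977).

\bibitem{Wey10} H. Weyl, Math. Ann. \textbf{68}, 220 (1910).

\bibitem{Pru26} H. Pr\"ufer, Math. Ann. \textbf{95}, 499 (1926).

\bibitem{GMP17} R. Gallego, E. Montbri\'o, and D. Paz\'o, Phys. Rev. E \textbf{96}, 042208 (2017).

\bibitem{Pie24} B. Pietras, Neural Comput. \textbf{36}, 1476 (2024).

\bibitem{PDR19} B. Pietras, F. Devalle, A. Roxin, A. Daffertshofer, and E. Montbri\'o, Phys. Rev. E \textbf{100}, 042412 (2019).

\end{thebibliography}

\end{document}
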